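# The Exact Sample Complexity Exponent of Model-free Markovian Jump Linear Quadratic Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-free policy gradient methods solve the linear quadratic regulator (LQR) with a number of samples polynomial in the inverse accuracy $1/\epsilon$. The same has been claimed for Markovian jump linear systems (MJLS). We ask what the degree of the polynomial is, and find that it depends on the system. Let $\kappa\ge5$ bound the normalized value matrices of the initial controller, and let $\gamma\ge2$ solve $\gamma^\gamma/(\gamma-1)^{\gamma-1}=\kappa-1$. For learners that use the state only through quadratic statistics, the optimal degree is exactly $\gamma/2$, which is about $\kappa/(2e)$. A natural policy gradient method attains this degree. No such learner improves on it, even with two modes and known transition probabilities, and simulating with a different transition matrix does not help. We also show that the worst-case complexity for $N$ modes, $d$ states and parameters bounded by $M$ is $M^{\Theta(Nd^2)}$.

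## 1 Introduction

Jump systems describe plants whose actuators fail, whose links drop, or whose operating point changes without warning. A good controller for such a plant may let the state grow during an unfavourable run of modes, provided that long runs are rare. Mean square stability allows this trade. A noticeable part of the expected cost can then come from trajectories that a learner almost never sees.

Bhadu, Rathod and De [1] carry the rollout-based policy gradient method of Fazel et al. [2] over to MJLS. Their algorithm takes a transition matrix $P_{\rm inp}$, generates rollouts from it, and records the modes, the costs and the matrices $x_tx_t^\top$. They state a polynomial sample bound. Their concentration argument bounds the cost of every rollout by a fixed multiple of the expected cost. That step is valid for one mode, but fails for two (Section 4).

This raises two questions. How many samples does a method that uses these data really need? Can a better choice of $P_{\rm inp}$ reduce the number?

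### 1.1 Our work

We first determine how many moments a rollout cost must have, given only a bound on its value matrices. The answer is independent of the dimension, the number of modes and the transition probabilities. We then give a natural policy gradient method that needs only those moments. Finally, we hide one sign behind the rare event that makes the moment bound sharp. This gives a lower bound with the same exponent.

### 1.2 Summary of contributions

- We prove a sharp higher-moment inequality for mean square stable MJLS.
- We prove global convergence of a model-free method with $\tilde O(\epsilon^{-\gamma/2})$ samples, assuming only mean square stability of the initial controller.
- We prove a matching lower bound. In particular, no model-free method has a sample bound jointly polynomial in $1/\epsilon$ and the problem parameters, so the bound stated in [1] cannot hold.
- We show that the exponent is unchanged if the learner chooses $P_{\rm inp}$ afresh for every rollout.
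- We determine the worst-case dependence on $N$ and $d$, up to a constant factor in the exponent.

### 1.3 Related works

For LQR, the polynomial bound of [2] has been improved to $\tilde O(1/\epsilon)$. We borrow the idea of perturbing a single action from Moghaddam, Olshevsky and Gharesifard [3]. For MJLS, Jansch-Porto, Hu and Dullerud prove convergence with exact gradients [4] and study a sampled version experimentally [5]. Gravell, Mohajerin Esfahani and Summers [6] obtain a polynomial model-free bound for multiplicative noise, under a restriction on the support of the noise. Model-based guarantees for MJLS appear in [7, 8].

Tu and Recht [9] separate particular model-free and model-based methods for LQR by polynomial factors. Sun et al. [10] give an exponential separation for contextual decision processes. Like them, we define "model-free" by restricting what the learner sees of the state. The exponential lower bounds of [11] come from poor controllability. In our examples the zero controller is stabilizing and has polynomially bounded cost.

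Power-law tails in random linear recursions go back to Kesten [12]; see [13] for a control perspective. Our moment inequality is a self-improvement statement in the spirit of Gehring's lemma [14]. The hard instances are linear versions of the combination locks familiar in reinforcement learning. We know of no earlier determination of the model-free exponent for MJLS.

## 2 Preliminaries and Background

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean or spectral norm, and $\|Y\|_\alpha=(\mathbb E|Y|^\alpha)^{1/\alpha}$ for a random variable $Y$. Products and inequalities between $N$-tuples of matrices are taken mode by mode. For tuples, $\|V\|=\max_i\|V_i\|$ and $\langle V,V'\rangle=\sum_i\operatorname{tr}(V_i^\top V_i')$. The letter $c$ without a subscript denotes a universal constant.

The function
$$g(\gamma)=\frac{\gamma^\gamma}{(\gamma-1)^{\gamma-1}},\qquad \gamma>1,$$
is increasing. It satisfies $g(2)=4$ and $e(\gamma-1)<g(\gamma)<e\gamma$. For $\kappa\ge5$ define $\gamma(\kappa)\ge2$ by $g(\gamma(\kappa))=\kappa-1$. Then
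$$\frac{\kappa-1}{e}<\gamma(\kappa)<\frac{\kappa-1}{e}+1 .$$

### 2.2 Markovian Jump Linear Systems

The dynamics and the stage cost are
$$x_{t+1}=A_{\omega(t)}x_t+B_{\omega(t)}u_t,\qquad c_t=x_t^\top Q_{\omega(t)}x_t+u_t^\top R_{\omega(t)}u_t,$$
with $x_t\in\mathbb R^d$ and $u_t\in\mathbb R^k$. The observed mode $\omega(t)$ is a Markov chain on $N$ states, with transition probabilities $p_{ij}$ and initial law $\pi$. It is independent of $x_0\sim\mathcal D$. We assume $R\succ0$, scale the cost so that $Q\succeq I$, and assume $X_i:=\pi_i\mathbb E[x_0x_0^\top]\succ0$.

A controller $K$ applies $u_t=-K_{\omega(t)}x_t$ and has cost $C(K)=\mathbb E\sum_{t\ge0}c_t$. Put
$$\mathcal E_i(V)=\sum_jp_{ij}V_j,\qquad \mathcal L_K(V)=(A-BK)^\top\mathcal E(V)(A-BK).$$
The cost is finite exactly when $K$ is mean square stabilizing. In that case $C(K)=\langle P^K,X\rangle$, where $P^K=\sum_{t\ge0}\mathcal L_K^t(Q+K^\top RK)$. Our basic parameter is
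$$\kappa(K)=\|P^K\|.$$

Iterating $\mathcal L_K$ gives the comparison principle
$$V\succeq0,\quad V\succeq Q+K^\top RK+\mathcal L_K(V)\quad\Longrightarrow\quad K\text{ is stabilizing and }P^K\preceq V.\tag{1}$$
If some controller is stabilizing, there is an optimal controller $K^*$. Its value matrices satisfy $P^*\preceq P^K$ for every stabilizing $K$, and
$$x^\top P_i^*x=\min_u\big\{x^\top Q_ix+u^\top R_iu+(A_ix+B_iu)^\top\mathcal E_i(P^*)(A_ix+B_iu)\big\},\tag{2}$$
with minimizer $u=-K_i^*x$ [15].

For stabilizing $K$ let $\Psi=R+B^\top\mathcal E(P^K)B$ and $L=\Psi K-B^\top\mathcal E(P^K)A$. The natural gradient is $2L$. Expanding the squares shows that, for any $K'=K+\Delta$,
$$Q+K'^\top RK'+\mathcal L_{K'}(P^K)=P^K+\Delta^\top L+L^\top\Delta+\Delta^\top\Psi\Delta.\tag{3}$$
We also use
$$\big\langle (K-K^*)^\top R(K-K^*),X\big\rangle\ \le\ C(K)-C(K^*)\ \le\ C(K^*)\,\|R^{-1}\|\,\langle L,L\rangle.\tag{4}$$
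These follow from the cost difference formula and the gradient dominance inequality in [4, Lemma 3], because the state correlation tuple $\chi_K$ satisfies $\chi_K\succeq X$ and $\|\chi_K\|\le C(K)$.

### 2.3 Problem Setup

**Instances.** Let $\kappa\ge5$ and let $M\ge\kappa+1$ be an integer. The class $\mathcal S(\kappa,M)$ consists of the systems above, each supplied with a stabilizing controller $K^0$, such that
$$\kappa(K^0)\le\kappa,\qquad d,\,k,\,N,\,\|A\|,\,\|B\|,\,\|R\|,\,\|R^{-1}\|\le M,\qquad X\succeq I/M,\qquad \mathbb E\|x_0\|^4\le M^2.$$

**Learners.** A learner runs rollouts from fresh draws of $(x_0,\omega(0))$ and may end a rollout at any time. One time step is one sample. It *succeeds* on an instance if its output $K$ satisfies $C(K)-C(K^*)\le\epsilon$ with probability at least $2/3$.

All value functions and $Q$-functions of linear controllers are quadratic forms, so they determine the state only up to sign. We use this as the definition.

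**Definition.** A *model-free* learner is shown $\omega(t)$ and $\tilde x_t=\xi_tx_t$, where the $\xi_t$ are independent fair signs that it does not see. It chooses $v_t$ by any randomized rule based on its whole history. The input $u_t=\xi_tv_t$ is applied, and the learner is shown $c_t$.

Such a learner can apply any linear feedback and add symmetric exploration noise. It can record every quadratic function of $(x_t,u_t)$, and its memory and computation are unlimited. The definition therefore covers the algorithms of [1, 2, 5], as well as temporal difference, Q-learning and actor–critic methods with quadratic features. It excludes regressing $x_{t+1}$ on $(x_t,u_t)$.

Equivalently, the learner fully observes the state of the system
$$\tilde x_{t+1}=\xi_t'\,(A_{\omega(t)}\tilde x_t+B_{\omega(t)}v_t),\tag{5}$$
where the $\xi_t'=\xi_t\xi_{t+1}$ are independent fair signs. So our lower bounds apply to *all* learners if the plant itself carries this multiplicative noise.

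## 3 The Algorithm

### 3.1 Description of Algorithm-1

As in [1], each rollout uses one random matrix $U$, whatever the mode. We apply it only to the first input, so it need not be small. We also replace averages by medians of means.

Given $\epsilon,\delta\in(0,1)$, set $\gamma=\gamma(\kappa)$, $\Lambda=\lceil\log(M/\epsilon)\rceil$ and
$$\eta=M^{-4},\qquad T=3M^8\Lambda,\qquad \ell=20M\Lambda,\qquad m=\big\lceil(M^{25}\Lambda^2/\sqrt\epsilon)^{\gamma}\big\rceil .$$
Let $b$ be the least odd integer with $b\ge8\log(2M^3T/\delta)$. We have not optimized the powers of $M$.

> **Algorithm-1: Median-of-means natural policy gradient**
>
> For $n=0,\dots,T-1$, with $K=K^n$:
>
> 1. Run $bm$ independent rollouts. In each, draw $U\in\{\pm1\}^{k\times d}$ uniformly. Apply $u_0=-(K_{\omega(0)}+U)x_0$, and then $u_t=-K_{\omega(t)}x_t$ for $1\le t\le\ell$.
> 2. For each rollout and each mode $i$, record
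> $$Z_i=\tfrac12\Big(\sum_{t=0}^{\ell}c_t\Big)U\,\mathbf 1_{\omega(0)=i},\qquad Y_i=x_0x_0^\top\mathbf 1_{\omega(0)=i}.$$
> 3. Split the rollouts into $b$ groups of size $m$. Let $\hat Z_i$ and $\hat X_i$ be the entrywise medians of the group means of $Z_i$ and $Y_i$.
> 4. Set $\hat L_i=\hat Z_i\hat X_i^{-1}$, or $\hat L_i=0$ if $\hat X_i$ is singular. Set $K^{n+1}=K-\eta\hat L$.
>
> Return $K^T$.

### 3.2 Estimating a heavy-tailed cost

The following lemma is the source of the exponent. Consider a rollout that uses a stabilizing controller $K$ at all times $t\ge1$. Let $\mathcal F_t$ be generated by $x_0,u_0,\omega(0),\dots,\omega(t)$. The conditional expectation of the cost after time $t$ is
$$W_t=x_{t+1}^\top\mathcal E_{\omega(t)}(P^K)\,x_{t+1}.$$

**Lemma 1.** *For every $t\ge0$,*
$$c_{t+1}+W_{t+1}\le\kappa(K)W_t,\qquad \mathbb E[W_{t+1}\mid\mathcal F_t]\le\Big(1-\frac1{\kappa(K)}\Big)W_t .$$
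*Moreover, for every $\gamma>1$ and $\alpha=\gamma/(\gamma-1)$,*
$$\mathbb E[W_{t+1}^\alpha\mid\mathcal F_t]\le\Big(\frac{\kappa(K)-1}{g(\gamma)}\Big)^{\alpha-1}W_t^\alpha .$$

Thus a bound on expected costs also controls a higher moment. The standard median-of-means bound [16] converts this moment into a sample size.

**Lemma 2.** *Let $\gamma\ge2$, $\alpha=\gamma/(\gamma-1)$, $\|Y\|_\alpha\le H$ and $m\ge(32H/\tau)^\gamma$. Take $b$ independent means, each of $m$ independent copies of $Y$. Their median is within $\tau/2$ of $\mathbb EY$ with probability at least $1-e^{-b/8}$.*

### 3.3 Approximation and Perturbation Analysis

Put $\zeta=\sqrt\epsilon/(M^5\Lambda)$. The next two lemmas concern an instance in $\mathcal S(\kappa,M)$.

**Lemma 3.** *If $\kappa(K)\le\kappa+1/\ell$, then one iteration of Algorithm-1 gives $\|\hat L-L\|\le\zeta$ with probability at least $1-\delta/T$.*

A decrease in $C(K)$ alone would not let us apply Lemma 3 again, since $\kappa(K)$ could increase. We need the value matrices themselves to be almost monotone.

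**Lemma 4.** *If $\kappa(K)\le M$ and $\|\hat L-L\|\le\zeta$, then $K'=K-\eta\hat L$ is stabilizing, and*
$$(1-\eta\zeta^2)P^{K'}\preceq P^K-\eta L^\top L .$$

### 3.4 Convergence and optimality of Algorithm-1

**Theorem 1 (Main Result).** *Let $\kappa\ge5$ and $\gamma=\gamma(\kappa)$.*

**(i) Upper bound.** *On every instance in $\mathcal S(\kappa,M)$, with probability at least $1-\delta$, all iterates of Algorithm-1 are stabilizing and $C(K^T)-C(K^*)\le\epsilon$. The number of samples is at most*
$$(M\Lambda)^{c\gamma}\,\epsilon^{-\gamma/2}\log(2/\delta).$$

**(ii) Lower bound.** *For every $\epsilon\le(48\gamma)^{-2}$ there are two instances in $\mathcal S(\kappa,M)$, with $M=O(\kappa\log(1/\epsilon))$, such that a model-free learner that succeeds on both needs at least*
$$\tfrac1{12}(24\gamma)^{-\gamma}\,\epsilon^{-\gamma/2}$$
*samples. The instances have two i.i.d. modes and one input. They differ only in the sign of one entry of $A$.*

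**(iii) Free choice of $P_{\rm inp}$.** *Suppose the learner may choose the initial mode law and the transition matrix of each rollout, based on all earlier rollouts. For every $a\in(0,\gamma/2)$ and all sufficiently small $\epsilon$, there are two instances in $\mathcal S(\kappa,M)$ on which it needs at least $\epsilon^{-a}$ samples. Here $N=O_{\kappa,a}(1)$ and $M=O_{\kappa,a}(\log(1/\epsilon))$.*

**(iv) Gaussian initial states.** *The bounds in (ii) and (iii) also hold with $x_0\sim\mathcal N(0,I)$ for every learner, model-free or not, that sees only the mode and the cost at times when $B_{\omega(t)}=0$.*

Consequently, for fixed $\kappa$, the infimum of the exponents $a$ for which $\operatorname{poly}(M)\,\epsilon^{-a}$ model-free samples suffice is exactly $\gamma(\kappa)/2$. Taking $\epsilon=(48\gamma)^{-2}$ in (ii) gives a lower bound of $2^\gamma/12$, although $1/\epsilon$ and all problem parameters are polynomial in $\kappa$.

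The dimension of the hard instances grows logarithmically in $1/\epsilon$. The next theorem shows that some growth is necessary, and gives the worst-case dependence on the dimension.

**Theorem 2.** *Consider the instances in $\mathcal S(M-1,M)$ with $N$ modes and $d$ states.*

**(i)** *Some model-free learner finds an $\epsilon$-optimal controller with probability at least $1-\delta$, using at most $M^{cNd^2}\Lambda^4\epsilon^{-1}\log(2/\delta)$ samples.*

**(ii)** *Let $N\ge3$, $d\ge5$, $M\ge(Nd^2)^2$ and $\epsilon=M^{-5}$. A model-free learner that succeeds on all these instances needs at least $\frac13M^{Nd^2/90}$ samples.*

All proofs are in the Appendix.

## 4 Examples

The following scalar example shows that the moment order in Lemma 1 is sharp. For $\gamma\ge2$ put
$$\theta=1-\frac1\gamma,\qquad p=\theta^\gamma,\qquad G=\theta^{1-\gamma}.\tag{6}$$
Then $pG=\theta\ge\frac12$, $\ \frac14\le p<\frac1e$, $\ 2\le G<e$ and $\gamma G=g(\gamma)$.

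Take $x_0=1$, $Q=1$, $B=0$ and $K=0$. Independently at each step, the state is multiplied by $\sqrt G$ with probability $p$, and by $0$ otherwise. The expected cost is $1/(1-\theta)=\gamma$, and $\kappa(K)=1+\gamma G=1+g(\gamma)$.

With probability $p^t(1-p)$ there are exactly $t$ expansions before the first reset, and then the total cost is at least $G^t$. For $\alpha=\gamma/(\gamma-1)$ we have $pG^\alpha=1$, so the moment of order $\alpha$ is infinite. In the other direction, Lemma 1 and Minkowski's inequality show that all smaller moments are finite for every MJLS with this value of $\kappa(K)$ and bounded $x_0$.

| $\kappa$ | critical moment $\alpha$ | optimal exponent $\gamma/2$ |
|---|---|---|
| $5$ | $2$ | $1$ |
| $7.75$ | $3/2$ | $3/2$ |
| $\approx10.5$ | $4/3$ | $2$ |
| $\approx26.8$ | $10/9$ | $5$ |
| $\approx54.0$ | $20/19$ | $10$ |

**Remarks**

- If $\kappa(K^0)\le5$, Algorithm-1 has the LQR rate $\tilde O(1/\epsilon)$. The constant $5$ cannot be increased.
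- A poor initial controller costs only a burn-in independent of $\epsilon$. Since $P^K\succeq P^*$ and $X\succeq I/M$, we have $\kappa(K)\le\kappa(K^*)+M(C(K)-C(K^*))$. After a run to fixed accuracy, one can therefore restart with any known bound $\kappa\ge5$ that exceeds $\kappa(K^*)$.
- A learner that sees the true state solves the instances in Theorem 1(ii) with $O(d)$ samples, by waiting for an initial state that excites the unknown entry. The gap between model-based and model-free learning is thus exponential.
- Except in Theorem 1(iv), the lower bounds use an initial law supported on the coordinate axes. It is bounded and has identity covariance, so it meets the assumptions of [1]. For Gaussian $x_0$, one-step quadratic statistics determine each $[A_i\ B_i]$ up to sign. This is why (iv) withholds the state in unactuated modes.

## 5 Conclusion

Exact policy gradient behaves in much the same way for MJLS as for LQR, but its sampled version does not. Rare runs of modes force a sample exponent of $\gamma(\kappa)/2$ on every model-free method, and a natural gradient method with medians of means attains it. We leave open the corresponding exponent for systems with additive process noise.

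## 6 Appendix

### 6.1 Proofs of the lemmas

**Proof of Lemma 1.** Let $z=\|x_{t+1}\|^2$. It is $\mathcal F_t$-measurable, and $z\le W_t\le\kappa(K)z$. The Lyapunov equation $P^K=Q+K^\top RK+\mathcal L_K(P^K)$ gives
$$c_{t+1}+W_{t+1}=x_{t+1}^\top P^K_{\omega(t+1)}x_{t+1}.$$
The right side is at most $\kappa(K)z$ and has conditional mean $W_t$. Since $c_{t+1}\ge z$,
$$0\le W_{t+1}\le(\kappa(K)-1)z,\qquad \mathbb E[W_{t+1}\mid\mathcal F_t]\le W_t-z .$$
The first two claims follow. With $s=\alpha-1$ we also get
$$\mathbb E[W_{t+1}^{1+s}\mid\mathcal F_t]\le(\kappa(K)-1)^s\,z^s(W_t-z)\le(\kappa(K)-1)^s\frac{s^s}{(1+s)^{1+s}}W_t^{1+s},$$
where the last step maximizes over $z\in[0,W_t]$. Finally, $\gamma=1+1/s$ gives $g(\gamma)^s=(1+s)^{1+s}/s^s$. ∎

**Proof of Lemma 2.** The von Bahr–Esseen inequality [17] states that $\mathbb E|\sum_jY_j|^\alpha\le2\sum_j\mathbb E|Y_j|^\alpha$ for independent centered variables and $1\le\alpha\le2$. We have $\|Y-\mathbb EY\|_\alpha\le2H$. By Markov's inequality, one group mean errs by more than $\tau/2$ with probability at most
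$$2(4H/\tau)^\alpha m^{1-\alpha}\le2\cdot8^{-\alpha}\le\tfrac14 .$$
By Hoeffding's inequality, at least half of the groups err with probability at most $e^{-b/8}$. ∎

**Proof of Lemma 3.** We use $M\ge6$ and $\kappa(K)\le M$ throughout. First, $\|\Psi\|\le2M^3$ and $\|U\|\le M$. Taking $\Delta=-\Psi^{-1}L$ in (3) gives $L^\top\Psi^{-1}L\preceq P^K$, so $\|L\|\le M^3$.

On the event $\omega(0)=i$, identity (3) gives
$$c_0+W_0=x_0^\top\big(P_i^K+U^\top L_i+L_i^\top U+U^\top\Psi_iU\big)x_0\le M^6\|x_0\|^2.\tag{7}$$
Hence $\|c_0+W_0\|_2\le M^7$.

*Mean.* The quantity $c_0+W_0$ is the conditional mean of the untruncated cost, given $(x_0,\omega(0),U)$. Multiply it by $U/2$ and average over $U$. Only the terms of (7) that are linear in $U$ contribute, so
$$\mathbb E\Big[\tfrac12\Big(\sum_{t\ge0}c_t\Big)U\,\mathbf 1_{\omega(0)=i}\Big]=L_iX_i.\tag{8}$$
Let $\tau=\zeta/M^6$. By Lemma 1, truncation at time $\ell$ changes each entry of (8) by at most
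$$\mathbb EW_\ell\le e^{-20\Lambda}M^7\le\tau/2 .$$
The last step uses $e^{20\Lambda}\ge2\Lambda(M/\epsilon)^{19}$.

*Fluctuation.* Let $\alpha=\gamma/(\gamma-1)\le2$. We have $(\kappa(K)-1)/g(\gamma)\le1+1/(4\ell)$. Lemma 1 therefore gives $\|W_t\|_\alpha\le2M^7$ for $t\le\ell$, and $c_{t+1}\le MW_t$. Thus
$$\Big\|\sum_{t=0}^\ell c_t\Big\|_\alpha\le M^7+2\ell M^8\le H:=\ell M^9 .$$
Every entry of $Z_i$ and $Y_i$ has $L^\alpha$ norm at most $H$, and there are at most $2M^3$ entries in total. Also
$$32H/\tau=640M^{21}\Lambda^2/\sqrt\epsilon\le M^{25}\Lambda^2/\sqrt\epsilon .$$
By Lemma 2 and a union bound, with probability at least $1-\delta/T$ every entry of $\hat Z_i-L_iX_i$ and of $\hat X_i-X_i$ is at most $\tau$ in absolute value.

*Inversion.* On this event both matrices have norm at most $M\tau\le1/(2M)$. Hence $\|\hat X_i^{-1}\|\le2M$, and
$$\|\hat L_i-L_i\|=\big\|\big(\hat Z_i-L_iX_i+L_i(X_i-\hat X_i)\big)\hat X_i^{-1}\big\|\le2M(M+M^4)\tau\le\zeta.\qquad∎$$

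**Proof of Lemma 4.** Let $\Delta=-\eta\hat L$. Since $\eta\Psi\preceq I$,
$$\Delta^\top L+L^\top\Delta+\Delta^\top\Psi\Delta\preceq\eta\big[(\hat L-L)^\top(\hat L-L)-L^\top L\big]\preceq\eta\zeta^2I-\eta L^\top L .$$
Put $V=P^K-\eta L^\top L$. By (3) and $Q\succeq I$,
$$V\succeq(1-\eta\zeta^2)(Q+K'^\top RK')+\mathcal L_{K'}(P^K).$$
In particular $V\succeq0$. Since $P^K\succeq V$, we may replace $P^K$ by $V$ on the right. Now apply (1) to $V/(1-\eta\zeta^2)$. ∎

### 6.2 Convergence of Natural Gradient Descent

**Proof of Theorem 1(i).** We have $T\eta\zeta^2\le3/(M^6\Lambda)$. Suppose the first $n\le T$ estimates are accurate to $\zeta$. By induction, Lemma 4 shows that $K^n$ is stabilizing and
$$\kappa(K^n)\le\frac{\kappa}{(1-\eta\zeta^2)^n}\le\kappa\Big(1+\frac6{M^6\Lambda}\Big)\le\kappa+\frac1\ell .$$
So Lemma 3 applies to the next iteration, conditionally on the past. With probability at least $1-\delta$, all $T$ estimates are therefore accurate.

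On this event $C(K^n)\le M^2$ for all $n\le T$. Write $e_n=C(K^n)-C(K^*)$. By (4) and $X\succeq I/M$, we have $\langle L^\top L,X\rangle\ge M^{-4}e_n$ at $K^n$. Pairing the inequality of Lemma 4 with $X$ gives
$$e_{n+1}\le(1-M^{-8})e_n+\eta\zeta^2M^2 .$$
Thus $e_T\le\exp(-3\Lambda)M^2+M^6\zeta^2\le\epsilon$. The algorithm uses $Tbm(\ell+1)$ samples, which gives the stated bound. ∎

### 6.3 Lower bounds in the accuracy

We use the following two-point argument. Suppose two instances have no common $\epsilon$-optimal controller. Suppose also that, for any learner taking at most $\nu$ samples, the two runs can be coupled so that their transcripts differ with probability at most $\nu\phi$. A learner that succeeds on both has output laws at total variation distance at least $1/3$. Hence
$$\nu\ge\frac1{3\phi}.\tag{9}$$

**The instances.** Take $\theta,p,G$ from (6). Fix $n\ge1$ and integers $1\le r\le h$ with $r/h>p$, and put $q=1-ph/r$. Fix subsets $S_0,\dots,S_{n-1}$ of $\{1,\dots,h\}$, each of size $r$.

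The modes are $\mathsf w,1,\dots,h$. They are i.i.d., with $\pi_{\mathsf w}=q$ and $\pi_i=(1-q)/h$. Each set $S_j$ thus has probability $p$.

The state is $x=(y_0,\dots,y_n)$ with $y_j\in\mathbb R^2$, so $d=2n+2$. We take $k=1$, $Q=I$, $R=1$ and $K^0=0$. The initial state is uniform on $\{\pm\sqrt d\,e_j:1\le j\le d\}$.

The two instances are indexed by $\sigma\in\{\pm1\}$. Let $f=(1,1)^\top$, $D_{n-1}=\operatorname{diag}(1,\sigma)$, and $D_j=I$ for $j<n-1$.

- In a mode $i\in\{1,\dots,h\}$ the input has no effect. The update is $y_0^+=0$ and $y_{j+1}^+=\sqrt G\,\mathbf 1_{i\in S_j}D_jy_j$ for $0\le j<n$.
- In mode $\mathsf w$ the update is $y_0^+=\frac12(f^\top y_n,\ u)^\top$, and all other blocks become zero.

An *opening* is an occurrence of mode $\mathsf w$ followed, in the same rollout, by $n$ modes lying in $S_0,\dots,S_{n-1}$ in that order.

**Step 1: the instances belong to the class.** We have
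$$\sum_i\pi_iA_i^\top A_i=\operatorname{diag}\big(\theta I,\dots,\theta I,\tfrac q4ff^\top\big)\preceq\theta I,$$
where the sum includes $\mathsf w$. So the tuple $V_i=I+\gamma A_i^\top A_i$ satisfies $\sum_i\pi_iV_i\preceq(1+\gamma\theta)I=\gamma I$. By (1), $K^0$ is stabilizing, $P^{K^0}\preceq V$, and
$$\kappa(K^0)\le1+\gamma G=\kappa .$$
The other conditions hold once $M\ge\max\{d+1,\ \kappa+1,\ 1/\min_i\pi_i\}$. The same is true if $x_0\sim\mathcal N(0,I)$.

**Step 2: the optimal controllers differ.** Let $H_0,\dots,H_n$ be the diagonal $2\times2$ blocks of $\sum_i\pi_iP_i^*$. By Step 1, $I\preceq H_j\preceq\gamma I$. With $z=f^\top y_n$, equation (2) gives
$$x^\top P^*_{\mathsf w}x=\|x\|^2+\min_u\big\{u^2+\tfrac14(z,u)H_0(z,u)^\top\big\}=\|x\|^2+sz^2$$
for some $s\ge1/4$. In the other modes the minimizer is $u=0$. Averaging (2) over the modes yields
$$H_n=I+qsff^\top,\qquad H_j=I+\theta D_jH_{j+1}D_j\quad(j<n).$$
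Hence $(H_0)_{12}=\sigma qs\theta^n$. Let $\bar f=(0,\dots,0,f)\in\mathbb R^d$. The minimizer in mode $\mathsf w$ gives
$$K^*_{\mathsf w}=\sigma\lambda\bar f^\top,\qquad \lambda=\frac{qs\theta^n}{4+(H_0)_{22}}\ge\frac{q\theta^n}{12\gamma}.$$
Every controller $K$ satisfies $\sigma K_{\mathsf w}\bar f\le0$ for at least one $\sigma$. On that instance $\|K_{\mathsf w}-K^*_{\mathsf w}\|^2\ge2\lambda^2$. Either $C(K)$ is infinite or (4) applies, and in both cases
$$C(K)-C(K^*)\ge2q\lambda^2\ge\frac{q^3\theta^{2n}}{72\gamma^2}.\tag{10}$$

**Step 3: only an opening reveals $\sigma$.** Work with the equivalent system (5). The costs and the modes do not involve $\sigma$, so it is enough to compare the laws of the next state.

Until the first mode $\mathsf w$ of a rollout, the state has at most one nonzero coordinate. The two values of $\sigma$ then give next states that agree up to a global sign. The factor $\xi_t'$ makes their laws equal.

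Later in the rollout, let $t$ be the time of the most recent mode $\mathsf w$. At time $t+1+j$ the state is supported on block $j$, and it is zero if $j>n$. It is also zero unless the intervening modes lay in $S_0,\dots,S_{j-1}$. So $D_{n-1}$ can affect the next state only at the last step of an opening.

The two runs can therefore be coupled to agree until an opening is completed. Let $\phi$ bound the conditional probability that a given occurrence of $\mathsf w$ starts an opening. A union bound over the $\nu$ samples shows that the transcripts differ with probability at most $\nu\phi$. For the true mode chain, $\phi=p^n$.

**Proof of Theorem 1(ii).** Take $h=r=1$, so that $N=2$ and $q=1-p>1/2$. Let $n$ be the largest integer with $\theta^n\ge24\gamma\sqrt\epsilon$. Then $1\le n\le\frac\gamma2\log(1/\epsilon)$, which gives the bound on $M$. The right side of (10) exceeds $\epsilon$. By (9),
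$$\nu\ge\frac{p^{-n}}3=\frac p3\,\theta^{-\gamma(n+1)}\ge\frac1{12}\big(24\gamma\sqrt\epsilon\big)^{-\gamma}.\qquad∎$$

**Proof of Theorem 1(iii).** Since $2a<\gamma$, we can fix $r$ and $h$ with $p<r/h<\theta^{2a}$. Then $N=h+1$. We choose the sets $S_j$ so that no transition matrix makes an opening likely. The counting step is the usual bound on a Shtarkov sum [18].

For a word $w\in\{1,\dots,h\}^n$ and a transition matrix $P'$, let $P'(w)$ be the probability that the chain started at $\mathsf w$ continues with $w$. Group the words by the transition counts of the sequence $(\mathsf w,w)$. There are at most $(n+1)^{N^2}$ groups. Words in one group have equal probability under every $P'$, so each group contributes at most $1$ to the sum below:
$$\sum_w\sup_{P'}P'(w)\le(n+1)^{N^2}.$$

Choose the $S_j$ independently and uniformly among the subsets of size $r$. A fixed word lies in $S_0\times\dots\times S_{n-1}$ with probability $(r/h)^n$. So for some choice of the sets,
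$$\sup_{P'}\sum_{w\in S_0\times\dots\times S_{n-1}}P'(w)\le\phi:=(r/h)^n(n+1)^{N^2}.$$
The transition matrix is fixed within each rollout, so Step 3 holds with this $\phi$.

Let $n$ be the largest integer for which the right side of (10) exceeds $\epsilon$. Then
$$n=\frac{\log(1/\epsilon)}{2\log(1/\theta)}+O_{\kappa,a}(1).$$
Since $h/r>\theta^{-2a}$, inequality (9) gives $\nu\ge\epsilon^{-a}$ for all sufficiently small $\epsilon$. ∎

**Proof of Theorem 1(iv).** Only Step 3 changes. Draw the mode sequence of each rollout in advance and use it for both instances. Let $t_0$ be the first time of mode $\mathsf w$, possibly infinite.

If $1\le t_0\le n$, obtain the initial state for $\sigma=-1$ from that for $\sigma=1$ by negating the second coordinate of block $n-t_0$. Otherwise use the same initial state. In both instances the initial state is standard Gaussian and independent of the modes.

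Before time $t_0$ the two states have equal norms, so the learner sees the same modes and costs. At time $t_0$ the two states are equal. Indeed, if $1\le t_0\le n$, the modified block is the only surviving block that has passed through $D_{n-1}$, and if $t_0>n$, both states are zero. From then on the states agree until an opening is completed, as in Step 3. ∎

### 6.4 Dependence on the dimension

**Proof of Theorem 2(i).** We change only the estimate of $L_iX_i$ in Algorithm-1. The new estimate extrapolates from short rollouts, in the manner of Prony's method.

Let $D=1+Nd(d+1)/2$. Call a real sequence $(a_t)_{t\ge0}$ *admissible* if it satisfies a linear recurrence whose characteristic polynomial is monic, has degree $D$, and has all its roots in $|z|\le1-1/M$.

Let $\kappa(K)\le M$, and let $a_t$ be a fixed entry of $\mathbb E[\frac12c_tU\mathbf 1_{\omega(0)=i}]$. For $t\ge1$, $a_t$ is a fixed linear functional of $\mathcal L_K^{t-1}(Q+K^\top RK)$. The positive operator $\mathcal L_K$ acts on the space of symmetric tuples, which has dimension $D-1$. Its spectral radius is at most $1-1/M$, because $\mathcal L_K(P^K)\preceq(1-1/M)P^K$ and $P^K\succ0$. By the Cayley–Hamilton theorem, $(a_t)$ is admissible; an extra root at zero accounts for $a_0$.

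The difference $(e_t)$ of two admissible sequences satisfies $\sum_j\varphi_je_{t+j}=0$ for all $t\ge0$. Here $\varphi(z)=\sum_j\varphi_jz^j$ is the product of their two polynomials. Summing over $t$ gives
$$\varphi(1)\sum_{t\ge0}e_t=\sum_{j=0}^{2D}\varphi_j\sum_{t<j}e_t .$$
Since $|\varphi(1)|\ge M^{-2D}$ and $\sum_j|\varphi_j|\le2^{2D}$,
$$\Big|\sum_{t\ge0}e_t\Big|\le2D(2M)^{2D}\max_{t<2D}|e_t|.\tag{11}$$

Let $\tau=\zeta/M^6$ as before, and let $\tau'=\tau/(4D(2M)^{2D})$. Lemma 1 and (7) give $\|c_t\|_2\le M^{t+7}$. By Lemma 2 with $\gamma=2$, groups of $M^{O(D)}\Lambda^2/\epsilon$ rollouts suffice to estimate $a_0,\dots,a_{2D-1}$, and the entries of $X$, to within $\tau'$. With $O(\log(MDT/\delta))$ groups, all these estimates are accurate with probability at least $1-\delta/T$.

Choose any admissible sequence whose first $2D$ terms are within $\tau'$ of the estimates, and return its sum. On the good event the true sequence is one such choice. By (8) and (11), the returned value is within $\tau$ of the corresponding entry of $L_iX_i$.

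The inversion step of Lemma 3 and the argument of Section 6.2 now apply without change. Multiplying the group size by the number of groups, the rollout length $2D$ and the number of iterations $T$ gives the bound. ∎

**Proof of Theorem 2(ii).** We lengthen the opening by using two cycles of coprime lengths. Put
$$r=\lfloor(d-1)/2\rfloor,\qquad n=r(r+1),\qquad h=N-2 .$$
Then $n\ge6$ and $3d^2/20\le n\le d^2/4$. In place of (6), take
$$G=\tfrac12\sqrt M,\qquad \theta=1-\frac1{hn},\qquad p=\frac\theta G,\qquad v=(1+2G)hn,\qquad \beta=v^{-1/2}.$$
The assumption on $M$ gives $v\le M/2$ and $p\le M^{-1/3}$.

Label the coordinate vectors $a_j$ ($j$ modulo $r$) and $b_j$ ($j$ modulo $r+1$), with one extra vector if $d$ is even. Let $\Pi$ map $a_j$ to $a_{j+1}$ and $b_j$ to $b_{j+1}$, and fix the extra vector. The modes are $1,\dots,h,\mathsf r,\mathsf w$, with
$$A_i=\sqrt G\,I\ \ (i<h),\qquad A_h=\sqrt G\,\Pi,\qquad A_{\mathsf r}=\beta a_0(a_{-1}+\sigma b_{-1})^\top,\qquad A_{\mathsf w}=\beta a_0a_0^\top .$$
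The only nonzero input matrix is $B_{\mathsf w}=\beta b_0$.

From a mode $i\le h$ the chain moves to the cyclically next mode in $\{1,\dots,h\}$ with probability $p$, and otherwise to $\mathsf r$. From $\mathsf r$ it moves to $\mathsf w$, and from $\mathsf w$ to $1$. The law $\pi$ is uniform. We take $Q$, $R$, $K^0$ and the axis-supported law $\mathcal D$ as in Section 6.3.

*The instances belong to the class.* Take $V_i=vI$ for $i\le h$ and $V_{\mathsf r}=V_{\mathsf w}=2I$. The hypothesis of (1) for $K=0$ follows from
$$1+\theta v+2G=v,\qquad 1+4\beta^2\le2,\qquad 1+\beta^2v=2 .$$
So $\kappa(K^0)\le v\le M-1$. The remaining conditions are immediate.

*The optimal controllers differ.* By (2),
$$P^*_{\mathsf r}=I+s\beta^2(a_{-1}+\sigma b_{-1})(a_{-1}+\sigma b_{-1})^\top,\qquad s=a_0^\top P^*_{\mathsf w}a_0\ge1 .$$
Conditioning on the number $t$ of steps before mode $\mathsf r$ is reached gives
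$$P_1^*=\frac I{1-\theta}+G(1-p)\sum_{t\ge1}\theta^{t-1}\big(\Pi^{\lfloor t/h\rfloor}\big)^\top P^*_{\mathsf r}\,\Pi^{\lfloor t/h\rfloor}.$$
The entry $a_j^\top P^*_{\mathsf r}b_j$ equals $\sigma s\beta^2$ if $j\equiv-1\pmod n$, and is zero otherwise. We have $G(1-p)\ge1$ and $\theta^{hn}\ge1/4$. Keeping only the term $t=h(n-1)$ therefore gives $\sigma a_0^\top P_1^*b_0\ge\beta^2/4$. By (2) and $P_1^*\preceq vI$,
$$\sigma K^*_{\mathsf w}a_0=\frac{\sigma\beta^2a_0^\top P_1^*b_0}{1+\beta^2b_0^\top P_1^*b_0}\ge\frac{\beta^4}8\ge\frac1{2M^2}.$$
By (4), every controller has excess cost at least $1/(4NM^4)>M^{-5}$ on one of the two instances.

*The sign is rarely revealed.* In system (5), the law of the next state depends on $\sigma$ only in mode $\mathsf r$, and only if the coordinates along $a_{-1}$ and $b_{-1}$ are both nonzero. Until the first mode $\mathsf w$ of a rollout, at most one coordinate is nonzero.

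After a mode $\mathsf w$ and $t$ steps in $\{1,\dots,h\}$, the state lies in the span of $a_j$ and $b_j$, where $j=\lfloor t/h\rfloor$. Both relevant coordinates can be nonzero only if $j\equiv-1$ modulo both $r$ and $r+1$. This forces $t\ge h(n-1)$. So (9) applies with $\phi=p^{h(n-1)-1}$. Finally,
$$h(n-1)-1\ge h(n-2)\ge\frac N3\cdot\frac{2n}3\ge\frac{Nd^2}{30},$$
and hence $\nu\ge\frac13M^{Nd^2/90}$. ∎
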